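# Robust Pricing with Price Protection: Competing with the Best Price Path When Customers Are Strategic

Claude

*Autonomous unpublished manuscript*

A monopolist with unlimited supply sells over $N$ periods to at most $C$ strategic customers. An adversary chooses their arrival times and their valuations in $[0,1]$, and all parties share a discount factor $\delta\in(0,1)$. Regret is measured against the best price path in hindsight. With preannounced prices, it is known to be linear in $C$. We let the seller commit to a truthful online mechanism in which each customer places one sealed bid. We prove that her minimax regret is then, up to absolute constants,
$$\sqrt C\,\ln^{3/4}\big(1+\min\{C,H\}\big),\qquad H=1+\delta+\dots+\delta^{N-1}.$$
The rate is attained by a mechanism that quotes customer-specific prices, refunds later price cuts, and uses no knowledge of $C$, $N$ or $\delta$. If instead the only transfer is a payment in $[0,1]$ on delivery, regret stays linear for every fixed $N\ge2$ and $\delta$. When $C$ is known, we also obtain regret $O(C^{2/3}\ln^{1/3}C)$ against the best menu of lotteries. The exponent $2/3$ is optimal when $H\ge C^{2/3}$.

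*Key words:* strategic consumers, minimax regret, price protection, prior-free mechanisms

## 1. Introduction

A firm that launches a product seldom knows who will want it, when they will appear or what they will pay. Strategic customers compound the problem. Whether they accept today's price depends on future markdowns, and the right markdowns depend on customers who have not yet arrived. It seems that the firm needs a forecast of the whole season before it can set its first price.

Liu (n.d.) and Caldentey et al. (2017) measure the cost of this ignorance by worst-case regret against a clairvoyant seller. They find the optimal preannounced price path and show that the regret with $C$ customers is $C$ times the regret with one. In their model, the loss per customer does not shrink as the market grows.

This paper asks whether that loss is unavoidable. Can a seller with no demand model earn almost as much as the best price path chosen in hindsight? The usual arguments for demand learning do not apply, because past customers need not resemble future ones and the clairvoyant may change her price arbitrarily.

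We show that the answer is yes if the seller can quote different prices to different customers and offers *price protection*, meaning that a buyer is refunded whenever his price later falls. Customers' ability to wait limits what the clairvoyant can earn. Refunds let the seller reach that limit without predicting future arrivals.

### 1.1. Contributions

Throughout, supply is unlimited, valuations are bounded, the discount factor is common, and the seller can commit. No distributional or stationarity assumption is made.

Our main result, Theorem 1, determines the minimax regret of truthful online mechanisms up to absolute constants, for all $C$, $N$ and $\delta$. The regret per customer tends to zero uniformly over all markets and season lengths. A single mechanism with no parameters attains the rate.

The proof has two parts. In Section 4 we bound the clairvoyant's revenue by an average of static problems. Each involves only past arrivals, and their solutions fit together into one price-protected policy. In Section 5 we learn these solutions from bids. The key step is a stability inequality for nearly optimal prices. It connects the regret to the up-right matching problem, which is the source of the exponent $3/4$.

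Section 6 shows that regret is linear when all sales are final, even if the seller collects bids and randomizes. Section 7 gives two extensions for a seller who knows $C$. The first competes with every menu of lotteries, and hence with every Bayesian mechanism for i.i.d. customers. The second obtains sublinear regret from purchase decisions alone. Section 8 concludes, and all proofs are in the Appendix.

## 2. Related Literature

Minimax regret pricing goes back to Bergemann and Schlag (2008). We use the intertemporal model of Liu (n.d.), including the observation that strategic customers behave myopically with respect to threshold valuations.

When demand is known, the closest paper is Board (2008). He describes purchases by cutoffs. Under a monotonicity condition, he shows that a myopic algorithm finds the optimal cutoffs and that a best-price provision implements them. Such provisions were studied earlier by Butz (1990). Section 4 builds on Board's insight. It removes his condition, which arbitrary finite markets need not satisfy, by letting prices depend on the arrival period. The ironing recursion in Section 7.1 adapts the one that Fiat et al. (2016) developed for private deadlines. These papers assume a known demand model.

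Pricing one random half of the bidders with the bids of the other half is due to Goldberg et al. (2001), and Balcan et al. (2008) analyze the method by uniform convergence. Aggarwal and Hartline (2006) and Leonardi and Roughgarden (2012) study static auctions whose benchmark is a monotone price vector. Koutsoupias et al. (2012) and Bhattacharya et al. (2012) earn a constant fraction of such a benchmark. The former apply one half's optimal monotone prices to the other half, as we do. Devanur et al. (2016) learn prices from samples under stochastically ordered signals. In our setting monotonicity comes from incentives, decisions are made online, and the guarantee is a tight additive bound.

In online pricing, Feldman et al. (2016) treat patient buyers and compete with the best fixed price. Guarantees against a changing benchmark typically restrict how much the environment varies (Besbes et al. 2015). Feng et al. (2022) show that price protection can increase regret when demand is i.i.d. and customers do not wait. With strategic customers, we find that it can reduce regret from linear to sublinear.

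## 3. Model Description

There are $N$ periods and a common discount factor $\delta\in(0,1)$. Production is costless and unlimited. A *market* consists of at most $C$ unit-demand customers. Customer $i$ has a private type $(v_i,\tau_i)\in[0,1]\times\{1,\dots,N\}$, giving his valuation and arrival period, and he can wait until the season ends. Monotonicity is always meant weakly. The letter $c$ denotes positive absolute constants whose value may change.

Given a price vector $p\ge0$, customer $i$ buys in the earliest period $d_i\ge\tau_i$ that maximizes $\delta^{d-1}(v_i-p_d)$, provided that the maximum is nonnegative. The clairvoyant earns
$$\Pi_F=\sup_{p\ge0}\sum_{i\text{ buys}}\delta^{d_i-1}p_{d_i}.$$

The seller commits to a possibly randomized *online mechanism*. Each customer may place one sealed bid $b\in[0,1]$ in one period $a\ge\tau_i$ of his choice. In each period, the seller delivers units to and exchanges money with customers who have already bid, using only the bids received so far.

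The mechanism is *truthful* if, for any fixed bids and bid periods of the others, choosing $(b,a)=(v_i,\tau_i)$ maximizes customer $i$'s expected discounted utility and makes it nonnegative. Let $\Pi$ be the expected discounted revenue under truthful bidding, net of refunds. The minimax regret is
$$R^*=\inf_{\text{truthful online mechanisms}}\ \sup_{\text{markets}}\ (\Pi_F-\Pi).$$

We write $r(q,v)=q\,\mathbb 1(q\le v)$ and define
$$w_s=\delta^{s-1}-\delta^s\quad(s<N),\qquad w_N=\delta^{N-1},\qquad H=\sum_{t=1}^N\delta^{t-1}.$$
Then $\sum_{s\ge t}w_s=\delta^{t-1}$, so $w$ is a probability distribution with mean $H$.

## 4. Selling Without a Forecast

We first describe the policies that the seller will use.

**Definition 1.** A *schedule* gives a possibly random price $P_s(t)\in[0,1]$ for each $t\le s$. This is the period-$s$ price for a customer who bid in period $t$. The schedule is *admissible* if

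1. $P_s(t)$ decreases in $s$ for every realization, and
2. $\mathbb E(v-P_s(t))^+$ decreases in $t$ for all $s$ and $v$.

Under *price protection*, a customer who bids $b$ in period $a$ is served in the first period $d\ge a$ with $P_d(a)\le b$. He pays $P_d(a)$ and is refunded $P_{s-1}(a)-P_s(a)$ in each period $s>d$.

The second condition holds whenever $P_s(t)$ increases in $t$.

**Lemma 1.** *Suppose a customer faces an admissible schedule that he cannot influence. Under price protection, bidding truthfully is optimal and gives nonnegative utility. The discounted net payment of a truthful customer of type $(v,\tau)$ is*
$$\sum_{s\ge\tau}w_s\,r(P_s(\tau),v).\tag{1}$$

Revenue therefore splits into one term for each period $s$. For a vector $f=(f(1),\dots,f(s))$, define
$$S_s(f)=\sum_{i:\tau_i\le s}r(f(\tau_i),v_i),\qquad S_s^*=\max\{S_s(f):0\le f(1)\le\dots\le f(s)\le1\}.$$

**Proposition 1.** *In every market:*

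*a) $\Pi_F\le\sum_sw_sS_s^*$.*

*b) The problem defining $S_s^*$ has a componentwise greatest maximizer $f_s$, and $f_{s+1}(t)\le f_s(t)$ for all $t\le s$.*

The vector $f_s$ depends only on arrivals up to period $s$. By part (b), $P_s(t)=f_s(t)$ is an admissible schedule, and by part (a) it earns at least $\Pi_F$. A seller who could observe past demand would thus need no forecast. It remains to obtain this information from customers who would like to distort it.

## 5. Selling Without a Prior

**Definition 2.** The *cross-pricing mechanism* assigns each bidder to group $+$ or group $-$ by an independent fair coin. In period $s$, let $f_s^+$ be the greatest maximizer of Proposition 1, computed from the bids of group $+$. Let $n^+(t)$ be the number of bids that this group placed in periods $1,\dots,t$. Group $-$ receives the price-protected schedule
$$P_s(t)=\big(f_s^+(t)-\varepsilon^+(t)\big)^+,\qquad \varepsilon^+(t)=\big(1+n^+(t)\big)^{-1/2}.$$
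Group $+$ is priced symmetrically from the bids of group $-$.

This schedule decreases in $s$, increases in $t$, and does not depend on the bids of those who face it. By Lemma 1, the mechanism is truthful for every outcome of the coins. Its definition involves none of $C$, $N$ and $\delta$.

**Theorem 1.** (Minimax regret) *There are absolute constants $c_1,c_2>0$ such that, for all $C\ge1$, $N\ge1$ and $\delta\in(0,1)$,*
$$c_1\sqrt C\,\ln^{3/4}\big(1+\min\{C,H\}\big)\ \le\ R^*\ \le\ c_2\sqrt C\,\ln^{3/4}\big(1+\min\{C,H\}\big).$$
*The cross-pricing mechanism satisfies the upper bound.*

With one period the rate is $\sqrt C$. Unknown arrival times, strategic waiting and a fully dynamic benchmark together add only the logarithmic factor.

Uniform convergence alone does not give this rate. With $K$ price levels, rounding costs about $C/K$, while the revenues of the two groups can differ by about $\sqrt{CK}$ at some increasing vector. Balancing these terms gives $C^{2/3}$. The improvement comes from Lemma 2 in the Appendix, which says that two nearly optimal vectors that are close on average exclude nearly the same customers. If they did not, their componentwise minimum would earn more than the optimum.

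## 6. Selling Without Refunds

A mechanism has *final sales* if its only transfers are payments in $[0,1]$ made by customers on delivery.

**Theorem 2.** *Let $2\le t\le N$ and $\rho=\delta^{t-1}$. Every truthful online mechanism with final sales has worst-case regret at least $C\rho(1-\rho)/12$.*

Suppose that early customers have high valuations and that a group with lower valuations may arrive later. If the seller charges the early customers in full, she cannot serve the late group without giving them a reason to wait. If she charges them less, she loses money when the late group does not come. Price protection lets her settle the early price after she learns which case occurred.

## 7. Extensions

### 7.1. Competing with Menus of Lotteries

A clairvoyant could also use lotteries and refunds. Any such contract gives customer $i$ an expected discounted quantity $x_i$ for an expected discounted payment $y_i$. In the spirit of the envy-free benchmark of Devanur et al. (2015), let $\Pi_M$ be the maximum of $\sum_iy_i$ subject to
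$$0\le x_i\le\delta^{\tau_i-1},\qquad v_ix_i-y_i\ge0,\qquad v_ix_i-y_i\ge v_ix_j-y_j\quad\text{whenever }\tau_j\ge\tau_i.\tag{2}$$
Every price path satisfies (2), so $\Pi_M\ge\Pi_F$. Define $R_M^*$ like $R^*$, with $\Pi_M$ in place of $\Pi_F$.

Let $\varphi_t(q)=\sum_{i:\tau_i=t}r(q,v_i)$ and $V_0=0$. Let $V_t$ be the smallest increasing concave function on $[0,1]$ that lies above $\varphi_t+V_{t-1}$, and put $M_t=V_t(1)$.

**Proposition 2.** *In every market, $\Pi_M=\sum_sw_sM_s$. This revenue is attained by an admissible random schedule whose period-$s$ prices depend on the market only through arrivals up to period $s$.*

**Theorem 3.** *There are absolute constants $c_3,c_4>0$ such that, for all $C$, $N$ and $\delta$,*
$$c_3\min\{C^{2/3},H\}\le R_M^*\le c_4\,C^{2/3}\ln^{1/3}(2C).$$
*The upper bound is attained by a mechanism that uses $C$ but neither $N$ nor $\delta$.*

**Corollary 1.** *Suppose that $C$ types are drawn independently from one arbitrary joint distribution of valuations and arrival times. No Bayesian incentive compatible and interim individually rational mechanism, even one designed for this distribution, outperforms the mechanism of Theorem 3 by more than $c_4C^{2/3}\ln^{1/3}(2C)$ in expected revenue.*

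### 7.2. Posted Prices Without Bids

Suppose now that each customer only registers once, sees his own price in each period, and decides when to buy.

**Proposition 3.** *If $C$ is known, there is a policy of customer-specific posted prices with price protection under which it is optimal to register on arrival and to buy as soon as the price is at most one's valuation. When customers do so, the regret against $\Pi_F$ is at most $c\,C^{4/5}\ln^{1/5}(2C)$ in every market.*

## 8. Concluding Remarks

Under unlimited supply and common discounting, a seller who can commit needs no demand model to approach the revenue of the best price path. Price protection removes the need to predict future arrivals, and cross-pricing elicits past demand at a cost of optimal order.

Several questions remain. We do not know whether the logarithm in Theorem 3 is necessary or whether the exponent in Proposition 3 is optimal. Our bound on the clairvoyant's revenue uses the common discount factor, and our mechanisms rely on each customer having one identity. With limited inventory, a forecast should regain value, since the seller must decide how many units to hold back.

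## References

Aggarwal, G., J. D. Hartline. 2006. Knapsack auctions. *Proc. SODA*.

Balcan, M.-F., A. Blum, J. D. Hartline, Y. Mansour. 2008. Reducing mechanism design to algorithm design via machine learning. *J. Comput. System Sci.* 74 1245–1270.

Bergemann, D., K. Schlag. 2008. Pricing without priors. *J. Eur. Econom. Assoc.* 6 560–569.

Besbes, O., Y. Gur, A. Zeevi. 2015. Non-stationary stochastic optimization. *Oper. Res.* 63 1227–1244.

Bhattacharya, S., J. Kulkarni, X. Xu. 2012. Constant-competitive prior-free auction with ordered bidders. arXiv:1212.3079.

Board, S. 2008. Durable-goods monopoly with varying demand. *Rev. Econom. Stud.* 75 391–413.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Butz, D. A. 1990. Durable-good monopoly and best-price provisions. *Amer. Econom. Rev.* 80 1062–1076.

Caldentey, R., Y. Liu, I. Lobel. 2017. Intertemporal pricing under minimax regret. *Oper. Res.* 65 104–129.

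Coffman, E. G., P. W. Shor. 1991. A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM J. Discrete Math.* 4 48–57.

Devanur, N. R., J. D. Hartline, Q. Yan. 2015. Envy freedom and prior-free mechanism design. *J. Econom. Theory* 156 103–143.

Devanur, N. R., Z. Huang, C.-A. Psomas. 2016. The sample complexity of auctions with side information. *Proc. STOC*.

Feldman, M., T. Koren, R. Livni, Y. Mansour, A. Zohar. 2016. Online pricing with strategic and patient buyers. *Proc. NIPS*.

Feng, Q., R. Zhu, S. Jasin. 2022. Phase transitions in learning and earning under price protection guarantee. arXiv:2211.01798.

Fiat, A., K. Goldner, A. R. Karlin, E. Koutsoupias. 2016. The FedEx problem. *Proc. EC*.

Goldberg, A. V., J. D. Hartline, A. Wright. 2001. Competitive auctions and digital goods. *Proc. SODA*.

Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38 1672–1689.

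Koutsoupias, E., S. Leonardi, T. Roughgarden. 2012. Near-optimal multi-unit auctions with ordered bidders. arXiv:1212.2825.

Leighton, T., P. Shor. 1989. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9 161–187.

Leonardi, S., T. Roughgarden. 2012. Prior-free auctions with ordered bidders. *Proc. STOC*.

Liang, T., A. Rakhlin, K. Sridharan. 2015. Learning with square loss: Localization through offset Rademacher complexity. *Proc. COLT*.

Liu, Y. n.d. Robust pricing in discrete time. Working paper, Stern School of Business, New York University.

Shor, P. W. 1986. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6 179–200.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* 26 305–321.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

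## Appendix

We use the following published facts. Here $\sigma_1,\sigma_2,\dots$ are independent fair signs. For (F1) and (F2), see Vershynin (2018) and Boucheron et al. (2013).

- **(F1) Sudakov–Fernique.** If centered Gaussian processes on a finite set satisfy $\mathbb E(X_u-X_{u'})^2\le\mathbb E(G_u-G_{u'})^2$ for all $u,u'$, then $\mathbb E\max X\le\mathbb E\max G$.
- **(F2) Contraction and Efron–Stein.** For a finite set of vectors $a$ and 1-Lipschitz functions $\psi_i$, $\mathbb E\max_a\sum_i\sigma_i\psi_i(a_i)\le\mathbb E\max_a\sum_i\sigma_ia_i$. A function of $m$ signs that changes by at most 2 when one sign flips has variance at most $m$.
- **(F3) Mean central limit theorem** (Goldstein 2010). A sum of independent centered variables bounded by 1 in absolute value can be coupled with a centered normal variable of equal variance so that their expected distance is at most 1. By taking limits, the same holds for a centered Poisson variable.
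- **(F4) Up-right matching** (Shor 1986, Leighton and Shor 1989, Coffman and Shor 1991). Give independent fair signs to $m$ independent uniform points in the unit square. In a maximum matching of minus points to plus points lying above them and to their right, the expected number of unmatched points is $\Theta(\sqrt m\ln^{3/4}m)$.

### A. Schedules

**Proof of Lemma 1.** Suppose the customer bids $b$ in period $a$ and is served in period $d$. Then $P_s(a)\le b$ exactly when $s\ge d$. His discounted net payment is
$$\delta^{d-1}P_d(a)-\sum_{s>d}\delta^{s-1}\big(P_{s-1}(a)-P_s(a)\big)=\sum_{s\ge d}w_sP_s(a),$$
which gives (1). Whether or not he is served, his utility is
$$\sum_{s\ge a}w_s\big(v-P_s(a)\big)\mathbb 1(P_s(a)\le b)\le\sum_{s\ge a}w_s\big(v-P_s(a)\big)^+,$$
with equality when $b=v$. The right side is nonnegative, and its expectation decreases in $a$ by admissibility. □

**Proof of Proposition 1.** (a) Fix $p\ge0$. For real $v$, set $U_{N+1}=0$ and $U_t(v)=\max\{\delta^{t-1}(v-p_t),U_{t+1}(v)\}$. The function $\delta^{t-1}(v-p_t)-U_{t+1}(v)$ has slope at least $w_t>0$, so it has a unique zero $\theta_t\ge p_t$. A customer present in period $t$ buys exactly when $v\ge\theta_t$.

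Put $\theta_{t,s}=\min_{t\le u\le s}\theta_u$. By backward induction,
$$U_t(v)=\sum_{s\ge t}w_s(v-\theta_{t,s})^+.$$
Indeed, both sides equal $U_{t+1}(v)$ for $v\le\theta_t$, and both have slope $\delta^{t-1}$ above $\theta_t$. Evaluating at $v=\theta_t$ gives $\delta^{t-1}p_t=\sum_{s\ge t}w_s\theta_{t,s}$.

If type $(v,\tau)$ buys in period $d$, then $\theta_{\tau,s}>v$ for $\tau\le s<d$, and $\theta_{\tau,s}=\theta_{d,s}\le v$ for $s\ge d$. His discounted payment is therefore $\sum_{s\ge\tau}w_sr(\theta_{\tau,s},v)$. The same formula gives zero if he never buys. For each $s$, the vector $(\theta_{t,s})_{t\le s}$ increases in $t$, and capping it at 1 cannot lower $S_s$. Summing over customers proves (a).

(b) We use a lattice argument of the kind in Topkis (1978). Since $S_s$ is a sum of functions of single coordinates,
$$S_s(f\vee g)+S_s(f\wedge g)=S_s(f)+S_s(g).\tag{3}$$
It is also upper semicontinuous. Its maximizers thus form a nonempty compact set closed under $\vee$, and the one with the largest coordinate sum is the greatest.

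Let $g$ be the restriction of $f_{s+1}$ to $\{1,\dots,s\}$. Replacing $g$ by $f_s\wedge g$ keeps $f_{s+1}$ increasing, so $S_s(f_s\wedge g)\le S_s(g)$. By (3), $f_s\vee g$ maximizes $S_s$. Hence $g\le f_s$. □

### B. The upper bound in Theorem 1

Fix a market and a period $s$. Number the customers who arrive by period $s$ as $1,\dots,m$, in order of arrival. We may assume $m\ge1$. Let $k\le\min\{s,m\}$ be the number of distinct arrival periods among them, and write $S=S_s$.

Put $K=\lceil\sqrt{m+1}\,\rceil$, and let $F$ be the set of increasing vectors in $\{0,1/K,\dots,1\}^s$. Fix a maximizer $f^*$ of $S$ over $F$, and define
$$\gamma(f)=S(f^*)-S(f),\qquad \|f-g\|=\sum_{i\le m}|f(\tau_i)-g(\tau_i)|.$$
We split revenue as
$$r(q,v)=\min\{q,v\}-e(q,v),\qquad e(q,v)=v\,\mathbb 1(v<q),\tag{4}$$
and write $e_i(f)=e(f(\tau_i),v_i)$ for the value lost when $f$ excludes customer $i$.

**Lemma 2.** (Stability) *For all $f,g\in F$,*
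$$\sum_i|e_i(f)-e_i(g)|\le\|f-g\|+\gamma(f)+\gamma(g).$$

**Proof.** Since $e$ increases in $q$, the left side equals $\sum_i[e_i(f\vee g)-e_i(f\wedge g)]$. By (4), this is at most $\|f-g\|+S(f\wedge g)-S(f\vee g)$. By (3),
$$S(f\wedge g)-S(f\vee g)=2S(f\wedge g)-S(f)-S(g)\le\gamma(f)+\gamma(g).\qquad\square$$

**Lemma 3.** *Let $T$ be a finite set, $G$ a centered Gaussian process on $T$, and $\Delta\ge0$. Suppose that vectors $a(u)$ satisfy $\|a(u)-a(u')\|_2^2\le\mathbb E(G_u-G_{u'})^2+\Delta$ for all $u,u'\in T$. Then*
$$\mathbb E\max_u\langle\sigma,a(u)\rangle\le2\,\mathbb E\max_uG_u+2\sqrt{\Delta\ln|T|}.$$

**Proof.** By Jensen's inequality, the left side is at most $\sqrt{\pi/2}$ times its value with standard normals in place of the signs. Use (F1) to compare that process with $G_u+\sqrt{\Delta/2}\,\zeta_u$, where the $\zeta_u$ are new independent standard normals. Finally, $\mathbb E\max_u\zeta_u\le\sqrt{2\ln|T|}$. □

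A *staircase* in the $J\times J$ array is a set of cells $\{(j,\ell):1\le\ell\le h_j\}$ with integers $0\le h_1\le\dots\le h_J\le J$. There are at most $4^J$ staircases. Put independent standard normals in the cells, and let $\Lambda(J)$ be the expected maximum sum over a staircase.

**Lemma 4.** *For all $J\ge1$, $\Lambda(J)$ lies between two positive absolute multiples of $J\ln^{3/4}(1+J)$.*

**Proof.** For $n$ signed points as in (F4), let $D(n)$ be the expected maximum sum of signs over a set closed under moving down or left. By the deficiency form of Hall's theorem, this maximum is the number of unmatched plus points. By symmetry and (F4), $D(n)=\Theta(\sqrt n\ln^{3/4}n)$. Reflect the square horizontally and divide it into $J^2$ cells. Every staircase is then one of the sets defining $D$, and each such set lies between two staircases that differ in at most $2J$ cells.

For the upper bound, take $n=J^4$. Condition on the locations, and let a cell contain $\nu$ points. By (F3), its sum of signs can be coupled with $\sqrt\nu\,\zeta$ within expected distance 1, where the standard normals $\zeta$ are independent across cells. Also $\mathbb E|\sqrt\nu-J|\le\mathbb E|\nu-J^2|/J\le1$. Hence $J\Lambda(J)\le D(J^4)+2J^2$.

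For the lower bound, take $n=J^2$. Let $\nu(A)$ count the points in a set $A$ of cells, so that $\mathbb E\exp\nu(A)\le\exp(2|A|)$. Define
$$Y=\max_{A,A'}\big[\nu(A\triangle A')-2|A\triangle A'|\big]\ge0,$$
where $A,A'$ range over staircases. Then $\mathbb EY\le\ln16^J\le3J$.

Replacing a set by its inner staircase changes its sum by at most $4J+Y$. Conditional on the locations, apply Lemma 3 to the indicator vectors of staircases, with $\Delta=Y$ and with $G_A$ equal to $\sqrt2$ times the normal sum over $A$. This gives $D(J^2)\le c(\Lambda(J)+J)$.

The empty and full staircases show that $\Lambda(J)\ge J/\sqrt{2\pi}$. Thus $D(J^2)\le c\Lambda(J)$, which proves the lower bound for large $J$. The same estimate $\Lambda(J)\ge J/\sqrt{2\pi}$ covers bounded $J$. □

The next lemma bounds an offset Rademacher complexity, in the terminology of Liang et al. (2015).

**Lemma 5.** *Let $Z(f)=\sum_{i\le m}\sigma_ir(f(\tau_i),v_i)$ and*
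$$W=\max_{f\in F}\big[Z(f)-Z(f^*)-\gamma(f)/2\big].$$
*Then $\mathbb EW\le c\sqrt m\ln^{3/4}(1+k)$.*

**Proof.** Rounding valuations down to multiples of $1/K$ changes neither $S$ nor $Z$ on $F$. We therefore assume that they lie on this grid.

*Step 1: a Gaussian bound.* Let $n_t$ customers arrive in period $t$, and let the $B_t$ be independent standard Brownian motions. Set $G_f=\sum_t\sqrt{n_t}B_t(f(t))$, so that $\mathbb E(G_f-G_g)^2=\|f-g\|$. We claim that
$$\Gamma:=\mathbb E\max_{f\in F}G_f\le c\sqrt m\ln^{3/4}(1+k).\tag{5}$$

Put $J=2k^2$, and round each $f$ down to multiples of $1/J$. By the reflection principle, the largest rise of $B_t$ from the left endpoint of one of the $J$ grid intervals has expectation at most $\sqrt{2\ln(2J)/J}$. Since $\sum_t\sqrt{n_t}\le\sqrt{mk}$, rounding lowers the expected maximum by at most $2\sqrt m$.

Give each period $t$ a block of $\lceil n_tk^2/m\rceil$ consecutive columns. This uses at most $J$ columns. A rounded vector $f$ defines a staircase $A_f$ with height $Jf(t)$ on block $t$ and height $J$ on the unused final columns. For rounded vectors,
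$$\|f-g\|\le\frac{2m}{J^2}\,|A_f\triangle A_g|.$$
By (F1), $\Gamma\le2\sqrt m+\sqrt{2m}\,\Lambda(J)/J$, and Lemma 4 gives (5).

*Step 2: counting.* We claim that, for $\Delta\ge K$, the vectors $f\in F$ with $\gamma(f)\le\Delta$ produce at most $(207\Delta/K)^K$ distinct vectors $(e_i(f))_{i\le m}$.

Classify $f$ by the prices it gives to customers $K,2K,3K,\dots$. Since $m\le K^2$, there are at most $\binom{2K}{K}\le4^K$ classes. Let $f$ and $g$ belong to one class. These customers divide the others into blocks of size less than $K$. On each block, $|f-g|$ is at most the difference of the common prices at its two ends, where we use 0 and 1 at the extremes. The differences sum to 1, so $\|f-g\|\le K$. Lemma 2 now gives $\sum_i|e_i(f)-e_i(g)|\le3\Delta$.

Among the customers with valuation $\ell/K$, those excluded by $f$ form a final segment in arrival order. Let $z_\ell(f)$ be its length. The numbers $z_1(f),\dots,z_K(f)$ determine $(e_i(f))_i$, and within a class
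$$\sum_{\ell=1}^K\ell\,|z_\ell(f)-z_\ell(g)|=K\sum_i|e_i(f)-e_i(g)|\le3\Delta K.$$
The number of $x\in\mathbb Z^K$ with $\sum_\ell\ell|x_\ell|\le3\Delta K$ is at most
$$\exp(K)\prod_{\ell=1}^K\sum_{j\in\mathbb Z}\exp\Big(-\frac{\ell|j|}{3\Delta}\Big)\le\exp(K)\prod_{\ell=1}^K\Big(1+\frac{6\Delta}\ell\Big)\le\exp(K)\frac{(7\Delta)^K}{K!}\le\Big(\frac{7\exp(2)\Delta}K\Big)^K.$$
Multiplying by $4^K$ proves the claim.

*Step 3: localization.* Let
$$Y(\Delta)=\max_{f\in F:\gamma(f)\le\Delta}\ \sum_i\sigma_i\big(e_i(f^*)-e_i(f)\big)\ge0.$$
For $f,g$ in this set, Lemma 2 gives $\sum_i(e_i(f)-e_i(g))^2\le\|f-g\|+2\Delta$. Keep one $f$ for each distinct vector counted in Step 2. Lemma 3 then yields, for $\Delta\ge K$,
$$\mathbb EY(\Delta)\le2\Gamma+2\sqrt{2\Delta K\ln(207\Delta/K)}.$$
Take $\Delta_0=c(\Gamma+K)$ with $c$ large enough that $\mathbb EY(\Delta)\le\Delta/8$ for all $\Delta\ge\Delta_0$.

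By (F2), $Y(\Delta)$ has variance at most $m$. The inequality $(x-a)^+\le x^2/(4a)$, with $a=\Delta/8$, gives $\mathbb E(Y(\Delta)-\Delta/4)^+\le2m/\Delta$ for $\Delta\ge\Delta_0$. Put $\Delta_j=2^j\Delta_0$. Separating the cases $\gamma(f)\le\Delta_0$ and $\Delta_{j-1}<\gamma(f)\le\Delta_j$, we obtain
$$\begin{aligned}\mathbb E\max_{f\in F}\Big[\sum_i\sigma_i\big(e_i(f^*)-e_i(f)\big)-\frac{\gamma(f)}2\Big]&\le\mathbb EY(\Delta_0)+\sum_{j\ge1}\mathbb E\Big(Y(\Delta_j)-\frac{\Delta_j}4\Big)^+\\&\le\frac{\Delta_0}8+\frac{2m}{\Delta_0}.\end{aligned}\tag{6}$$

It remains to treat the term $\min\{q,v\}$ in (4). Its contribution at $f^*$ has mean zero. Every increasing sequence in $[0,1]^m$ is a mixture of indicators of final segments. So (F2) and Doob's inequality give
$$\mathbb E\max_{f\in F}\sum_i\sigma_i\min\{f(\tau_i),v_i\}\le\mathbb E\max_j\Big|\sum_{i\ge j}\sigma_i\Big|\le2\sqrt m.$$
Adding this to (6), and using (5) and $\sqrt m\le K\le3\sqrt m$, proves the lemma. □

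**Proof of the upper bound in Theorem 1.** Let $\sigma_i$ be the group of customer $i$. The revenue functions of the two groups are $S^\pm=(S\pm Z)/2$. We use the inequality
$$r(q',v)\ge r(q,v)-(q-q')\qquad(0\le q'\le q).\tag{7}$$
In particular, $S(f^*)\ge S_s^*-m/K$.

Let $h\in F$ be $f_s^+$ rounded down, and put $z=Z(h)-Z(f^*)$. By (7), $S^+(h)\ge S^+(f^*)-m/K$, which means that $\gamma(h)-z\le2m/K$. Therefore
$$S^-(f^*)-S^-(h)=\frac{\gamma(h)+z}2=2\Big(z-\frac{\gamma(h)}2\Big)+\frac32\big(\gamma(h)-z\big)\le2W+\frac{3m}K.\tag{8}$$

Since $\varepsilon^+(t)\ge1/K$, the price offered to group $-$ lies between $h(t)-\varepsilon^+(t)$ and $h(t)$. By (7), using this price in place of $h$ loses at most $\varepsilon^+(\tau_i)$ on customer $i$. The same statements hold with the groups exchanged.

By period $\tau_i$, the group opposite to customer $i$ has placed at least $X$ bids, where $X$ is binomial with parameters $i-1$ and $1/2$. As $\mathbb E(1+X)^{-1}\le2/i$, the expected loss on customer $i$ from this step is at most $\sqrt{2/i}$. These losses sum to at most $2\sqrt{2m}$.

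The expected total of the terms multiplying $w_s$ in (1) is thus at least
$$S_s^*-4\,\mathbb EW-7m/K-2\sqrt{2m}.$$
Proposition 1(a) and Lemma 5 give
$$\Pi_F-\Pi\le c\sqrt C\sum_sw_s\ln^{3/4}\big(1+\min\{C,s\}\big).$$
The function being averaged is concave in $s$, and $w$ has mean $H$. Jensen's inequality completes the proof. □

### C. Lower bounds

For an integer $J\ge1$, put $q_\ell=\frac12+\frac\ell{2J}$ for $0\le\ell\le J$. Let $\mathcal E_J$ be the equal-revenue distribution on these points, defined by $\mathbb P(v\ge q_\ell)=1/(2q_\ell)$. The following bound is standard.

**Lemma 6.** *Fix the arrival times and draw valuations independently from $\mathcal E_J$. Every truthful mechanism has expected revenue at most $\frac12\sum_i\delta^{\tau_i-1}$.*

**Proof.** Fix the other customers' types. Let $x_\ell$ and $y_\ell$ be customer $i$'s expected discounted quantity and payment when he bids $q_\ell$ on arrival, and set $x_{-1}=y_{-1}=0$. Truthfulness gives $y_\ell-y_{\ell-1}\le q_\ell(x_\ell-x_{\ell-1})$. Multiply by $\mathbb P(v\ge q_\ell)$ and sum over $\ell$. The expected payment is at most $x_J/2\le\delta^{\tau_i-1}/2$. □

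One customer who arrives in period 1 with a valuation drawn from $\mathcal E_1$ gives $\mathbb E\Pi_F=3/4$. Hence
$$R_M^*\ge R^*\ge1/4.\tag{9}$$
Since $H\le\min\{N,1/(1-\delta)\}$, Bernoulli's inequality also gives
$$t\le\lceil H/2\rceil\quad\Longrightarrow\quad t\le N\ \text{ and }\ \delta^{t-1}\ge1/2.\tag{10}$$

**Proof of the lower bound in Theorem 1.** Let $J=\min\{\lceil H/2\rceil,\lceil C^{1/5}\rceil\}$. In each of periods $1,\dots,J$, let an independent Poisson number of customers arrive, with mean $\lambda=C/(2J)$. Draw their valuations independently from $\mathcal E_J$, and let $n$ be their total number. Define
$$X=\max\sum_{t\le J}\delta^{t-1}\big[\varphi_t(p_t)-\varphi_t(1/2)\big],$$
where the maximum is over increasing vectors with entries in $\{q_0,\dots,q_J\}$. Then $0\le X\le n$.

Under increasing prices, held constant after period $J$, customers buy on arrival or never. Hence $\Pi_F\ge X+\frac12\sum_i\delta^{\tau_i-1}$. Conditioning on $n\le C$ and using Lemma 6,
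$$R^*\ge\mathbb E[X\mid n\le C]\ge\mathbb EX-\mathbb E[n\,\mathbb 1(n>C)]\ge\mathbb EX-1.$$
The last step uses $\mathbb E[n\,\mathbb 1(n>C)]=(C/2)\,\mathbb P(n\ge C)$ and Chebyshev's inequality.

The counts of the $J(J+1)$ types are independent Poisson variables. Since $\mathbb E\varphi_t(q_\ell)=\lambda/2$ for every $\ell$, centering these counts leaves $X$ unchanged. Moreover, $X$ is 1-Lipschitz in each count. By (F3), replacing the centered counts with independent normals of the same variances changes $\mathbb EX$ by at most $J(J+1)$.

After this replacement, for grid points $q\le q'$,
$$\operatorname{Cov}\big(\varphi_t(q),\varphi_t(q')\big)=\lambda qq'\,\mathbb P(v\ge q')=\lambda q/2.$$
This is the covariance of a Brownian motion. The increments $\varphi_t(q_\ell)-\varphi_t(q_{\ell-1})$ are therefore independent normals of variance $C/(8J^2)$. The Gaussian version of $X$ is their largest sum over a staircase, with column $t$ weighted by $\delta^{t-1}\ge1/2$. By (F1) and Lemma 4,
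$$R^*\ge\frac12\sqrt{\frac C8}\,\frac{\Lambda(J)}J-J(J+1)-1\ge c\sqrt C\ln^{3/4}(1+J)-3J^2.$$
We have $J^2\le4C^{2/5}$ and $\ln(1+J)\ge\frac15\ln(1+\min\{C,H\})$. This proves the bound when $C$ exceeds an absolute constant, and (9) covers the remaining values. □

**Proof of Theorem 2.** Let each of $C$ customers independently be *early*, with type $(1,1)$, with probability $1/3$. The others are *late*. They have type $(0,t)$ in scenario A and type $(1/2,t)$ in scenario B. All quantities below are averaged over customers, over the types of the others and over the mechanism's randomness.

Let $1-u$ be an early customer's expected discounted payment before period $t$. It is the same in both scenarios, because the mechanism is online. Since payments are at most 1, he is served before period $t$ with probability at least $1-u$.

In scenario A, an early customer therefore pays at most $1-u+\rho u$ in total, and late customers pay nothing. The constant price 1 earns $C/3$ in expectation. The expected regret is at least $C(1-\rho)u/3$.

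In scenario B, let $y_E$ and $y_L$ be the expected discounted payments of early and late customers, and let $x_L$ be the discounted quantity of a late customer. Nonnegative utility requires $x_L\ge2y_L$. An early customer can imitate a late one, so
$$1-y_E\ge x_L-y_L\ge y_L.$$
There are no refunds, so $y_E\ge1-u$ and hence $y_L\le u$. Expected revenue is $C(y_E+2y_L)/3\le C(1+u)/3$.

Now take $p_1=1-\rho/2$ and $p_t=1/2$, with price 1 in all other periods. Every customer buys on arrival, and expected revenue is $C(1+\rho/2)/3$. The expected regret is at least $C(\rho/2-u)/3$.

The theorem follows from scenario A if $u\ge\rho/4$, and from scenario B otherwise. □

### D. Extensions

Call a random vector $Q\in[-2,1]^s$ a *backward supermartingale* if $Q(s),Q(s-1),\dots,Q(1)$ is a supermartingale. Let $m_t$ be the number of arrivals up to period $t$. By induction, $0\le V_t(q)\le m_tq$ on $[0,1]$. Setting $V_t(q)=m_tq$ for $q<0$ therefore keeps $V_t$ increasing and concave, and preserves $V_t\ge\varphi_t+V_{t-1}$. With $Q(s+1)=1$, Jensen's inequality gives
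$$\mathbb EV_t(Q(t+1))\ge\mathbb E\varphi_t(Q(t))+\mathbb EV_{t-1}(Q(t)).$$
Summing over $t$, every backward supermartingale satisfies
$$\mathbb ES_s(Q)\le M_s.\tag{11}$$

**Proof of Proposition 2.** Given a solution of (2), let $U_t(v)$ be the maximum of zero and of $vx_j-y_j$ over all $j$ with $\tau_j\ge t$ and $y_j\ge0$. This function is convex, vanishes for $v\le0$, and decreases in $t$. Let $\mu_t$ be its second derivative, restricted to $[0,1]$. This measure has mass at most $\delta^{t-1}$, and $U_t(v)=\int(v-q)^+d\mu_t(q)$ for $v\le1$.

If $y_i\ge0$, then $U_{\tau_i}(v_i)=v_ix_i-y_i$ and $x_i$ is a subgradient at $v_i$. Hence $x_i\le\mu_{\tau_i}([0,v_i])$, and
$$y_i\le\int r(q,v_i)\,d\mu_{\tau_i}(q).$$
This inequality is trivial if $y_i<0$.

Between consecutive points of $\{0,1\}\cup\{v_i:\tau_i\le t\}$, the function $\varphi_t$ lies below its chord. By induction, $V_t$ is piecewise linear with kinks in this set. The function $D_t=M_t-V_t$ is thus a nonnegative combination of functions $q\mapsto(v-q)^+$ with $v\le1$. It follows that $\int D_t\,d\mu_{t+1}\le\int D_t\,d\mu_t$. Since $M_t\ge M_{t-1}$ and $\varphi_t\le M_t-M_{t-1}-D_t+D_{t-1}$,
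$$\sum_iy_i\le\sum_t\int\varphi_t\,d\mu_t\le\sum_t\delta^{t-1}(M_t-M_{t-1})=\sum_sw_sM_s.$$

For the converse, let $\bar q_t$ be the smallest maximizer of $V_t$ on $[0,1]$. Call 0, $\bar q_t$ and the kinks between them the *nodes*. At every node, $V_t=\varphi_t+V_{t-1}$. For $\omega\in(0,1)$, define $\Psi_t(q,\omega)$ as follows. Put $q'=\min\{q,\bar q_t\}$. If $q'$ is a node, return it. Otherwise $q'$ lies between consecutive nodes $a<b$. Return $b$ if $\omega\le(q'-a)/(b-a)$, and $a$ if not.

The map $\Psi_t$ increases in $q$. For uniform $\omega$, its mean is at most $q$, and
$$\mathbb E(\varphi_t+V_{t-1})(\Psi_t(q,\omega))=V_t(q).$$
Take independent uniform variables $\omega_t$, and set
$$P_s(s+1)=1,\qquad P_s(t)=\Psi_t(P_s(t+1),\omega_t).$$
Then $P_s$ is a backward supermartingale, and telescoping gives $\mathbb ES_s(P_s)=M_s$. Monotonicity of $\Psi_t$ gives $P_{s+1}(t)\le P_s(t)$. Jensen's inequality gives the second condition of Definition 1. By Lemma 1, the resulting contracts satisfy (2) and earn $\sum_sw_sM_s$. □

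**Proof of Theorem 3.** *Upper bound.* Let $K=2^\kappa\ge2$ be within a constant factor of $(C/\ln(2C))^{1/3}$. Split the bidders by fair coins. Offer each group the schedule of Proposition 2, computed from the other group's bids rounded down to multiples of $1/K$. The mechanism is online, and it is truthful by Lemma 1.

Fix $s$, and let $m=m_s\ge1$. All prices lie on the grid, so rounding valuations down does not affect revenue. It lowers $M_s$ by at most $m/K$, as we see by applying (11) in the rounded market to $P_s-1/K$, where $P_s$ is optimal for the original market. We may thus assume that valuations lie on the grid.

For a law $\pi$ of a backward supermartingale with values in $\{0,1/K,\dots,1\}$, put
$$Z(\pi)=\mathbb E_\pi Z(Q),\qquad\gamma(\pi)=M_s-\mathbb E_\pi S_s(Q).$$
Each group's schedule maximizes its own revenue over these laws. Repeat (8), with an optimal law for the whole market in place of $f^*$. No rounding term arises, and $Z$ has mean zero at that law. The expected shortfall from $M_s$ is therefore at most
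$$4\,\mathbb E\sup_\pi\big[Z(\pi)-\gamma(\pi)/2\big].\tag{12}$$

We bound (12) by approximating paths from below. For $1\le j\le\kappa$, scan $Q$ backward with an anchor that starts at $Q(s)$. Reset the anchor to $Q(t)$ whenever the two differ by at least $2^{-j}$. Let $Q^j(t)$ be the resulting anchor minus $2^{-j}$. Also set $Q^0=0$ and $Q^{\kappa+1}=Q$. Then
$$Q-2^{1-j}\le Q^j\le Q\qquad(0\le j\le\kappa+1).$$

The path $Q^j$ changes value at most $4^j$ times in expectation. Indeed, $1-Q$ is a $[0,1]$-valued submartingale in backward time. Along any sequence of stopping times, its squared increments have expected sum at most 1, and each reset contributes at least $4^{-j}$. The case $j=\kappa+1$ follows because the anchor at level $\kappa$ is $Q$ itself.

If $q-\eta\le q'\le q$, then (4) and the monotonicity of $e$ give
$$|r(q',v)-r(q,v)|\le2\eta+r(q-\eta,v)-r(q,v).$$
Take $\eta=2^{1-j}$ and apply (11) to $Q-\eta$. This gives
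$$\mathbb E_\pi\sum_i\big|r(Q^j(\tau_i),v_i)-r(Q(\tau_i),v_i)\big|\le4m2^{-j}+\gamma(\pi).$$
For $0\le j\le\kappa$, let $b_j\in\mathbb R^m$ have entries $r(Q^{j+1}(\tau_i),v_i)-r(Q^j(\tau_i),v_i)$. These are at most 2 in absolute value, so
$$\tfrac12\,\mathbb E_\pi\|b_j\|_2^2\le6m2^{-j}+2\gamma(\pi),\qquad Z(Q)=\sum_{j=0}^\kappa\langle\sigma,b_j\rangle.$$

The vector $b_j$ is determined by the word $(Q^j(\tau_i),Q^{j+1}(\tau_i))_{i\le m}$, whose alphabet has at most $4K^2$ letters. At most $(4K^2m)^{\nu+1}$ words change letter exactly $\nu$ times. Put $L=\ln(8K^2m)$ and $\lambda_j=2^{-3(\kappa-j)/2}/8$, and define
$$X_j=\max_{\text{words}}\Big[\langle\sigma,b_j\rangle-\frac{\lambda_j}2\|b_j\|_2^2-\frac{(\nu+1)L}{\lambda_j}\Big].$$
Then $\mathbb E\exp(\lambda_jX_j)\le\sum_{\nu\ge0}2^{-\nu-1}=1$, so $\mathbb EX_j\le0$.

Under any $\pi$, we have $\mathbb E_\pi(\nu+1)\le6\cdot4^j$. Hence
$$Z(\pi)\le\sum_{j=0}^\kappa\Big[X_j+\lambda_j\big(6m2^{-j}+2\gamma(\pi)\big)+\frac{6\cdot4^jL}{\lambda_j}\Big].$$
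Since $\sum_j\lambda_j\le1/4$, summing the geometric series bounds (12) by $c(m/K+K^2L)$. This is at most $cC^{2/3}\ln^{1/3}(2C)$. Averaging over $s$ and using Proposition 2 proves the upper bound.

*Lower bound.* By (9), we may assume that $\min\{C^{2/3},H\}\ge4$. Let $J$ be the largest multiple of 4 with $J^2\le4\min\{C^{2/3},H\}$, and put $T=J^2/8$. In each of periods $1,\dots,T$, let $J$ customers arrive with independent valuations from $\mathcal E_J$. Then $JT\le C$ and $T\le H/2$.

The constant price $1/2$ shows that $M_s\ge m_s/2$ for all $s$. Also $M_s=M_T$ for $s\ge T$. Proposition 2, Lemma 6 and (10) give
$$R_M^*\ge\sum_sw_s\,\mathbb E(M_s-m_s/2)\ge\tfrac12\,\mathbb E(M_T-JT/2).$$

For $0<\ell<J$, put
$$\xi_t(\ell)=\tfrac12\big[\varphi_t(q_{\ell-1})+\varphi_t(q_{\ell+1})\big]-\varphi_t(q_\ell).$$
Only valuations $q_{\ell-1}$ and $q_\ell$ contribute to $\xi_t(\ell)$, and each has probability between $1/(4J)$ and $1/J$. With probability at least $\frac14(1-2/J)^{J-1}\ge1/64$, exactly one period-$t$ customer has valuation $q_{\ell-1}$ and none has $q_\ell$. In that event $\xi_t(\ell)\ge1/4$. Thus $\mathbb E\xi_t(\ell)^+\ge1/256$.

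Start a walk at $\ell_{T+1}=J/2$ and run it backward. If $0<\ell_{t+1}<J$ and $\xi_t(\ell_{t+1})>0$, set $\ell_t=\ell_{t+1}\pm1$ by a fair coin. Otherwise set $\ell_t=\ell_{t+1}$. In each market, $Q(t)=q_{\ell_t}$ is a backward martingale. By Chebyshev's inequality, $\ell_{t+1}\in\{0,J\}$ with probability at most $4T/J^2=1/2$.

Since $\ell_{t+1}$ is independent of the period-$t$ valuations, $\mathbb E\varphi_t(Q(t))\ge J/2+1/512$. By (11), $\mathbb EM_T\ge JT/2+T/512$. Finally, $T\ge c\min\{C^{2/3},H\}$. □

**Proof of Corollary 1.** Given a Bayesian mechanism, let $x(v,\tau)$ and $y(v,\tau)$ be the interim discounted quantity and payment of type $(v,\tau)$, averaged over the $C$ customer labels. The incentive and participation constraints are linear, so the contracts $(x(v_i,\tau_i),y(v_i,\tau_i))$ satisfy (2) in every realized market. The mechanism's expected revenue is $\mathbb E\sum_iy(v_i,\tau_i)\le\mathbb E\Pi_M$. Now apply Theorem 3. □

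**Proof of Proposition 3.** Put $L=\ln(2C)$ and $K=\lceil(C/L)^{1/5}\rceil$. Each customer who registers independently becomes a *tester* with probability $1/K$. A tester receives a permanent price drawn uniformly from $\{1/K,\dots,1\}$. He buys immediately if it is at most his valuation, and otherwise never. For increasing grid vectors $f$, the seller can therefore compute
$$\widehat S_s(f)=K^2\sum_{i:\tau_i\le s}\mathbb 1\big(i\text{ is a tester with price }f(\tau_i)\big)\,r(f(\tau_i),v_i).$$
All other customers receive the price-protected schedule in which $P_s$ is the greatest maximizer of $\widehat S_s$.

The proof of Proposition 1(b) applies to $\widehat S_s$, so this schedule is admissible for every realization. No customer influences the schedule he faces. By the utility formula in the proof of Lemma 1, the stated behavior is optimal.

The estimate $\widehat S_s(f)$ has mean $S_s(f)$. Its terms are independent, lie in $[0,K^2]$, and have variance at most $K^2$. The increasing grid vectors assign prices to the customers in at most $(C+1)^K$ ways. Bernstein's inequality and a union bound give
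$$\mathbb E\max_f|\widehat S_s(f)-S_s(f)|\le c\big(\sqrt{CK^3L}+K^3L\big).$$
Relative to $S_s^*$, the policy loses at most twice this amount, plus $C/K$ from the grid and $C/K$ in expectation from the testers. The total is at most $cC^{4/5}L^{1/5}$. Equation (1) and Proposition 1(a) complete the proof. □
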